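# Nearly Tight Convergence Bounds for Directed Multicommodity Flow and Relaxed Linear Programs on a Local Billboard

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uncoordinated agents who solve a linear program through a billboard of sums. Each agent knows only its own part of the instance and accesses only the entries in which it takes part. The bit length of a posted number is at most a small power of the instance size.

Awerbuch, Khandekar and Rao approximated multicommodity flows in $\tilde O(L)$ rounds, where $L$ is the maximal path length, and asked whether polylogarithmic time is possible. We prove unconditionally that in the above model it is not. Directed networks of size quasi-polynomial in $L$ require $L/\mathrm{polylog}\,L$ rounds. Directed networks of polynomial size require $L^{1-\delta}$ rounds, for any fixed $\delta>0$. Both bounds hold even for approximation ratio $L^{1/3}$.

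We then consider feasible linear programs of size $N$ with arbitrary signs, whose variables lie in positive ranges of polynomial ratio. Suppose that the positive part of each constraint may exceed its negative part by a factor $N^{\Theta(1/r)}$, where $r\le\log N$. We show that $r^{O(r)}$ rounds are sufficient and $2^{\Omega(r)}$ rounds are necessary. In particular, every such program can be solved with subpolynomial violation in a subpolynomial number of rounds.

## 1 Introduction

### 1.1 Motivation

Papadimitriou and Yannakakis [PY93] asked how well a linear program can be solved by agents who each see a small part of it. For positive programs, a polylogarithmic number of rounds gives a $1+\epsilon$ approximation [LN93, BBR97, You01]. Much less is known when some coefficients are negative.

The first example is multicommodity flow, where negative coefficients express flow conservation. Awerbuch, Khandekar and Rao [AKR07] assigned an agent to each commodity and let the agents observe the total loads of the edges accessible to them. They obtained a $1+\epsilon$ approximation in $\tilde O(L)$ rounds with polynomial local work. Their paper suggests two questions.

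**Is the dependence on $L$ necessary?** This is their first open question. Distance gives no lower bound, since an agent sees all of its paths in a single round.

**What can be done for a general linear program?** Flows are their test case for this problem, but their method relies on paths.

We give nearly tight answers to both questions in the following model.

### 1.2 Distributed Computation Model

The billboard consists of *entries*, and each agent has a set of *accessible* entries. In one round, every agent posts a nonnegative $B$-bit fixed-point number to each accessible entry. It then reads the sum of the numbers posted to each of those entries. Agents have identifiers, shared randomness and unlimited computing power. They know the size parameters of the instance.

**Flows.** The network is directed and has $m$ capacitated edges, which are the entries. Each commodity is an agent. An edge is accessible to it if the edge lies on a path from its source to its sink. The agent knows its terminals, its demand, and the subnetwork of accessible edges with their capacities. It does not know the rest of the network. Its posts need not form a flow, but it must output a flow at the end.

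In *maximum concurrent flow* (MCF), all demands are routed and the largest ratio of load to capacity is minimized. In *maximum benefit flow* (MBF), capacities are respected and the total benefit is maximized. Unit benefits suffice for our purposes.

This formalizes the restriction in [AKR07, §1.2] that an agent sees only the edges its flow uses. The algorithms of that paper need only the accessible edges, and need their loads only approximately.

**Linear programs.** By moving negative terms to the other side, any system of linear inequalities can be written with nonnegative $P,Q,b,b'$. We consider systems

$$Px+b\le Qx+b',\qquad x^-\le x\le x^+, \tag{1.1}$$

where $0<x^-\le x^+\le\Gamma x^-$. A target value for an objective is one more row. The size $N$ is the total number of rows, columns and nonzero coefficients.

Each variable is an agent. Each row is an entry, accessible to the variables that occur in it. An agent knows its own coefficients and bounds, and the constants of its rows. A vector $x$ has *slack* $\beta$ if

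$$Px+b\le\beta\,(Qx+b'),\qquad x^-\le x\le x^+.$$

For packing and covering rows this is the usual notion of approximation. When $b=b'=0$, it measures the loss in von Neumann's growth factor $\min_i (Qx)_i/(Px)_i$ [vN45]. A vector with slack $\beta>1$ need not be feasible.

**Complexity measures.** The *convergence time* is the number of rounds. The *work* is the total number of arithmetic operations. A randomized algorithm must succeed with probability at least $2/3$ on every instance.

### 1.3 Our results

Below, $c_0>0$ and $r_0$ are absolute constants. Figure 1 compares the results with earlier bounds.

**THEOREM 1.1.** *Let $q$ be a prime power and $d\ge1$ an integer, with $Z=q^d$ sufficiently large. There is a family of directed acyclic networks with*

$$L=\Theta(d^2qZ),\qquad m=Z^{\Theta(d)}$$

*on which every randomized algorithm in the model of §1.2 with $B\le m^{c_0}$ needs $\Omega(Z/d^2)$ rounds to approximate MCF, or MBF, within a factor $Z$. This holds even if the optimum value is known.*

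For $q=2$ the bound is $\Omega(L/\log^2m)$, with $\log m=\Theta(\log^2L)$. This matches [AKR07] up to polylogarithmic factors. For constant $d$ the networks have size polynomial in $L$, and the bound is $\Omega(L^{1-1/(d+1)})$. In all cases $Z\ge L^{1/3}$.

The theorem makes no claim about undirected networks, or about agents who see the whole network.

**THEOREM 1.2.** *For every integer $r\ge2$, the deterministic algorithm in §3.2 finds a vector of slack $5(N\Gamma)^{1/r}$ for any feasible system (1.1). It takes $r^{O(r)}$ rounds and $r^{O(r)}N$ work. If all nonzero input numbers lie in $[1/K,K]$, then $B=O(r^2\log(NK))$ suffices.*

For $\Gamma=N^{O(1)}$ and fixed $\delta>0$, this gives:

- slack $O(N^\delta)$ in a constant number of rounds;
- slack $\exp(O(\sqrt{\log N\log\log N}))$ in that many rounds, with $N^{1+o(1)}$ work;
- polylogarithmic slack in $N^\delta$ rounds.

Lower bounds of zero can be handled with a small additive error. Set $x^-=x^+/\Gamma$ and add $Px^+/\Gamma$ to $b'$, which preserves feasibility.

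**THEOREM 1.3.** *Let $N$ be sufficiently large and $r_0\le r\le\log_2N$. Consider a randomized algorithm with $B\le N^{c_0}$ that attains slack $N^{1/r}$ on all feasible systems (1.1) of size at most $N$ with $\Gamma,K\le N$. It needs $2^{\Omega(r)}$ rounds. This remains true if the rows are processors that exchange arbitrary $B$-bit messages with their variables.*

For such systems, the best possible value of the larger of slack and convergence time is therefore $\exp((\log N)^{1/2+o(1)})$.

| Problem | Guarantee | Rounds | Reference |
|---|---|---|---|
| MCF, MBF | ratio $1+\epsilon$, fixed $\epsilon$ | $\tilde O(L)$ | [AKR07] |
| Directed MCF, MBF, $m=L^{\Theta(\log L)}$ | ratio $L^{1/3}$ | $\Omega(L/\log^2m)$ | This paper |
| Pure packing or covering | ratio $N^{O(1/r)}$ | $\mathrm{poly}(r)$ | [KMW06] |
| Feasible systems (1.1) | slack $N^{\Theta(1/r)}$ | $r^{O(r)}$ and $2^{\Omega(r)}$ | This paper |

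*Figure 1: Comparison with existing work, for polynomially bounded data. The lower bounds are for the model of §1.2.*

### 1.4 Comparison with existing work

**Flows.** Haeupler et al. [HJL+25] give centralized parallel algorithms of depth $m^{o(1)}$ for undirected multicommodity flow. Their depth for directed flows is polynomial in the length bound. Chen, Graur and Sidford [CGS25] treat directed networks by updating one commodity at a time. The lower bounds we know of that bear on the billboard come from locality [KMW06] and from matching markets [DNO14, ANRW15, BO17]. For constant approximation they are at most logarithmic.

**Linear programs.** Fast parallel and distributed methods are known for pure and mixed packing and covering [LN93, BBR97, You01, AO15, MRWZ16, BGW26]. They are also known for special programs such as facility location [You14]. Approximating the optimum of a general program under exact constraints is P-hard [Ser91], so some relaxation is to be expected. We know of no earlier trade-off between rounds and slack for arbitrary signs.

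**Techniques.** We use the following known ideas.

- Hiding an agent's useful option among options that many agents share comes from [DNO14, ANRW15].
- Our information argument is in the tradition of pointer chasing [NW93].
- Labels that confine a commodity to designated paths appear in [Hes03, CGKT07].
- The basic update in §3.1 is proportional response [WZ07, BDX11], which is related to Cover's iteration [Cov84]. Its goal, writing a weight as a primal value times a price, is the factorization studied in [CKL+90].
- The halving of time intervals in §3.3 follows Savitch [Sav70].

### 1.5 Intuitive explanation of the proofs

In the lower bound, each of $k$ players follows a trail through a large private table. At each stage, all but one of its options use resources that appear among the options of almost all other players. Nearly every player must therefore take its one remaining option. A player cannot recognize that option alone. It also cannot usefully ask about a distant stage, because it does not know which row of its table will matter there.

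This argument needs far more table rows than shared billboard entries, which is difficult to arrange in an ordinary network. Flow that crosses an edge forgets where it came from. A commodity crossing a shared layer therefore has no more states than the layer has edges.

To overcome this, we let a player consist of many commodities. Each carries a short linear digest of the player's state across the shared layer. A sequence of capacity tests then forces nearly all of them to reconstruct the full state. Honest flow spreads thinly over many edges, while every false reconstruction passes through a set of small total capacity.

For the algorithm, we replace $Px\le Qx$ by a chain $Px^{\ell}\le Qx^{\ell-1}$, for $\ell=1,\dots,r$. The chain has no feedback, so it can be solved by one nested loop per layer. Its two ends differ by roughly a factor $\Gamma$. A geometrically weighted sum of the $x^\ell$ spreads this difference evenly and loses only $\Gamma^{1/r}$.

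### 1.6 Outline of the rest of the paper

We give the framework for both lower bounds in §2.1, and prove Theorem 1.1 in §2.2 and §2.3. The framework for the algorithm is in §3.1. Theorems 1.2 and 1.3 are proved in §3.2 and §3.3.

## 2 Multicommodity Flow Problems

### 2.1 A *hidden trail* framework for lower bounds

Fix positive integers $k,n,c,M$ and an alphabet $\Sigma$ containing $0$. The *states* are the strings in $\Omega=\Sigma^c$, and $U=|\Omega|$. For a state $u$ and a letter $\sigma$, the state $u\circ\sigma$ is obtained by dropping the first letter of $u$ and appending $\sigma$.

There are $k$ players and $n$ stages. For each stage $\tau$, the *secret* $\omega$ contains a function $h_\tau:\Sigma\to[M]$ and a letter $\sigma_{i,\tau}$ for each player $i$. All of these are uniform and independent. The *trail* of player $i$ is

$$u_{i,0}=0^c,\qquad u_{i,\tau}=u_{i,\tau-1}\circ\sigma_{i,\tau}.$$

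The input $A_i$ of player $i$ consists of tables $A_{i,\tau}:\Omega\times\Sigma\to[M]$, one for each stage. Their *planted* entries are

$$A_{i,\tau}(u_{i,\tau-1},\sigma)=h_\tau(\sigma)\qquad\text{for }\sigma\ne\sigma_{i,\tau}.$$

All other entries are uniform and independent. The players do not see $\omega$.

An instance is *collision-free* if, at every stage $\tau$, the $k$ values $A_{i,\tau}(u_{i,\tau-1},\sigma_{i,\tau})$ are distinct. These entries are not planted, so this fails with probability at most $nk^2/M$.

In each round of a protocol, all players simultaneously broadcast $C\ge1$ bits each.

**LEMMA 2.1.** *Let $1\le R\le n/c-1$. In any $R$-round randomized protocol, each player $i$ outputs $u_{i,n}$ with probability at most $9Rk^2\sqrt{RC/U}$.*

*Proof.* We may assume that the protocol is deterministic. Let $\pi_t$ be the transcript of the first $t$ rounds. For a transcript $\pi$, let $\Phi_j(\pi)$ be the set of inputs on which player $j$ sends its messages in $\pi$ when it hears the other messages in $\pi$. The transcript is $\pi$ exactly when $A_j\in\Phi_j(\pi)$ for all $j$.

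Given $\omega$, let $\mu_j^s$ be the distribution of $A_j$ when only stages $1,\dots,s$ are planted and the later tables are uniform. The true inputs are independent given $\omega$, with distributions $\mu_j^n$. Call round $t$ *good* if, for every $j$,

$$\mu_j^n(\Phi_j(\pi_t))\le(1+1/k)\,\mu_j^{tc}(\Phi_j(\pi_t)). \tag{2.1}$$

Round $0$ is good.

Let $H(i,t)$ be the experiment in which player $i$ draws its input from $\mu_i^n$ and every other player $j$ draws from $\mu_j^{tc}$. In the true experiment, a consistent triple $(\omega,A_i,\pi_t)$ has probability

$$\Pr[\omega]\;\mu_i^n(A_i)\prod_{j\ne i}\mu_j^n(\Phi_j(\pi_t)).$$

Since $(1+1/k)^k<3$, every event $\mathcal E$ determined by this triple satisfies

$$\Pr[\mathcal E\text{ and round }t\text{ is good}]\le3\Pr_{H(i,t)}[\mathcal E]. \tag{2.2}$$

In $H(i,t)$, the functions $h_\tau$ with $\tau>tc$ are used only in the input of player $i$. Planting fresh uniform values leaves a uniform table uniform. This gives the following property.

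$(*)$ *In $H(i,t)$, condition on the first $tc$ stages of $\omega$ and on the inputs of the other players. Then $A_i$ has distribution $\mu_i^{tc}$. The letters $\sigma_{i,\tau}$ with $\tau>tc$ are uniform and independent of $A_i$.*

**PROPOSITION 2.1.** *Let $0\le t<R$. In $H(i,t)$, inequality (2.1) fails for player $i$ at round $t+1$ with probability at most $2k\sqrt{RC/U}$.*

*Proof.* Condition as in $(*)$, and omit the index $i$. Let $\Phi=\Phi_i(\pi_{t+1})$. With the other inputs fixed, the possible sets $\Phi$ partition the inputs of player $i$ into at most $2^{RC}$ classes. The random variable $\Phi$ is the class of $A$, so its entropy is at most $RC$.

Fix the letters after stage $tc$. For $\tau>tc$, let $e_\tau$ list the values of $A_\tau$ at the planted positions. Let $e'$ collect the $e_\tau$ with $tc<\tau\le(t+1)c$, and let $e''$ collect the later ones. Planting is the same as conditioning on these values. The ratio of the two measures in (2.1) is therefore

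$$\varrho=\frac{\Pr[\Phi\mid e',e'']}{\Pr[\Phi\mid e']}.$$

The expectation of $\log_2\varrho$ is the mutual information $I(\Phi;e''\mid e')$.

The list $e_\tau$ is part of the row $A_\tau(u_{\tau-1},\cdot)$. The earlier lists are determined by the earlier tables $A_{<\tau}$, and $A_\tau$ is independent of those tables. The chain rule thus gives

$$I(\Phi;e''\mid e')\le\sum_{\tau>(t+1)c}I\big(\Phi;A_\tau(u_{\tau-1},\cdot)\mid A_{<\tau}\big).$$

Now average over the letters. For $\tau>(t+1)c$, the state $u_{\tau-1}$ consists of letters from after stage $tc$, so it is uniform in $\Omega$. The rows of $A_\tau$ are independent. Hence

$$\mathbb E\log_2\varrho\le\frac1U\sum_{\tau>(t+1)c}\ \sum_{u\in\Omega}I(\Phi;A_\tau(u,\cdot)\mid A_{<\tau})\le\frac1U\sum_{\tau>(t+1)c}I(\Phi;A_\tau\mid A_{<\tau})\le\frac{RC}U.$$

The quantity $\varrho$ is the likelihood ratio of two distributions. The first is the joint distribution of the letters, $e'$, $e''$ and $\Phi$. The second makes $\Phi$ and $e''$ conditionally independent given the rest. By Pinsker's inequality, their total variation distance is at most $\sqrt{RC/U}$.

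If the event $\varrho>1+1/k$ has probability $\theta$ in the first distribution, it has probability at most $\theta k/(k+1)$ in the second. Thus $\theta\le(k+1)\sqrt{RC/U}$. ∎

Messages are simultaneous, so $\Phi_i(\pi_{t+1})$ is determined by $A_i$ and $\pi_t$. We may therefore apply (2.2) to the event in the proposition. Summing over $i$ and $t$, some round up to $R$ fails to be good with probability at most $6Rk^2\sqrt{RC/U}$.

Finally, $u_{i,n}$ consists of letters from after stage $Rc$. By $(*)$, player $i$ guesses it in $H(i,R)$ with probability at most $1/U$. By (2.2), its true success probability is at most $3/U+6Rk^2\sqrt{RC/U}$. ∎

### 2.2 Networks with private links

We first describe the hard instances in a more convenient form. A *network with private links* has layers $0,\dots,\Lambda$ of capacitated nodes, and *tokens* $a=1,\dots,\kappa$. Each token has a demand, a start node in layer $0$, and an end node in layer $\Lambda$. It also has its own set of links, each leading from one layer to the next. It may route flow only on its own links.

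Choose an integer $p>\Lambda\kappa^2$. The *lift* is the following ordinary network, with labels $\lambda\in\mathbb Z_p^2$.

- Each node $x$ gives edges $e(x,\lambda)$, each with the capacity of $x$.
- Each link $(x,x')$ of token $a$ gives edges from the head of $e(x,\lambda)$ to the tail of $e(x',\lambda+(a,a^2))$. These also have the capacity of $x$.
- Each token $a$ gives commodities $(a,\lambda)$, each with the demand of $a$. The source is the tail of $e(\mathrm{start}_a,\lambda)$. The sink is the head of $e(\mathrm{end}_a,\lambda+\Lambda(a,a^2))$.

**LEMMA 2.2.** *The source–sink paths of commodity $(a,\lambda)$ correspond one-to-one to the paths of token $a$, and have $2\Lambda+1$ edges. Copying a feasible flow of the tokens to every label gives a feasible flow in the lift. Averaging a feasible flow in the lift over the labels gives a feasible flow of the tokens.*

*Proof.* Suppose that a path of $(a,\lambda)$ uses links of tokens $a_1,\dots,a_\Lambda$. Then

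$$\sum_sa_s\equiv\Lambda a,\qquad\sum_sa_s^2\equiv\Lambda a^2\pmod p.$$

All four quantities lie between $0$ and $p-1$, so both congruences are equalities. Hence $\sum_s(a_s-a)^2=0$, and the path uses only links of $a$. Conversely, every path of $a$ lifts uniquely.

In layer $s$, commodity $(a,\lambda)$ has label $\lambda+s(a,a^2)$. For fixed $a$ and $s$ this is a bijection of the labels. Both statements about flows follow. ∎

### 2.3 Our hard networks

Let $\Sigma=\mathbb F$ be the field with $q$ elements, and recall that $Z=q^d$. Set

$$n=Z,\quad k=Z^4,\quad M=Z^{10},\quad D=4d,\quad S=20D,\quad J=16S,\quad c=SJ.$$

Then $c=102400\,d^2$ and $U=Z^{102400d}$. We view a state as an $S\times J$ matrix $u$ over $\mathbb F$, with columns $u^1,\dots,u^J$.

**Tokens.** Player $i$ has one token for every pair $(G,y)$. Here $G$ is an invertible $S\times S$ matrix with rows $g_1,\dots,g_S$, and $y\in\mathbb F^{D\times J}$. The tokens of a player have equal demands that sum to $1$. The token's *digest* of a state $u$ is $G_{\le D}\,u+y$, where $G_{\le D}$ consists of the first $D$ rows of $G$.

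**Stages.** Each stage $\tau$ has its own copy of the following layers.

1. *State layer.* The nodes are the pairs $(i,u)$, each of capacity $1$.

2. *Shared layer.* The nodes are the triples $(\sigma,\rho,z)\in\mathbb F\times[M]\times\mathbb F^{D\times J}$, each of capacity $q^{-DJ}$. A token of player $i$ at $(i,u)$ chooses a letter $\sigma$. It moves to $(\sigma,A_{i,\tau}(u,\sigma),z)$, where $z$ is its digest of $u$.

3. *Tests.* There is a test for each $j=1,\dots,J$ and $e=D+1,\dots,S$, in lexicographic order. A test has one layer for each nonzero $\delta\in\mathbb F$. The nodes of each such layer are the tuples
$$(i,\ \sigma,\ z,\ u^1,\dots,u^{j-1},\ V,\ \varphi).$$
Here $V$ is an $e$-dimensional subspace of $\mathbb F^S$ and $\varphi:V\to\mathbb F$ is linear. Each node has capacity $q^{-DJ}q^{-D}/\nu_e$, where $\nu_e$ is the number of such subspaces.

On entering test $(j,e)$, a token holds $\sigma$, $z$, values for the columns $u^1,\dots,u^{j-1}$, and values for $g_1u^j,\dots,g_{e-1}u^j$. The first $D$ of the latter are read from $z-y$. The token now chooses a *claim* $\alpha\in\mathbb F$ for $g_eu^j$.

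In layer $\delta$ it visits the node with $V=\mathrm{span}(g_1,\dots,g_e)$ whose function $\varphi$ takes the held values on $g_1,\dots,g_{e-1}$ and satisfies

$$\varphi(g_e)=\alpha+\delta.$$

Thus the token visits one node for every value *other than* its claim.

After test $(j,S)$, the held values determine a column $u^j$. After the last test they determine a state $u$, and the token moves to $(i,u\circ\sigma)$ in the next state layer.

These rules define private links, because everything a token holds is determined by its identity, its layer and its current node. In particular, $\alpha=\varphi(g_e)-\delta$.

The tokens of player $i$ start at $(i,0^c)$. After stage $n$ comes a final state layer, followed by one end node of capacity $1$ for each player. Thus $\Lambda=\Theta(d^2qZ)$, and $\Lambda\le Z^3/4$ for large $Z$.

The *honest path* of a token of player $i$ chooses $\sigma_{i,\tau}$ at stage $\tau$ and makes only true claims about $u_{i,\tau-1}$. It passes through $(i,u_{i,n})$ in the final state layer.

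**LEMMA 2.3.** *In a collision-free instance, routing all demands on honest paths respects the capacities.*

*Proof.* State nodes and end nodes carry at most $1$.

Consider a uniformly random token of player $i$. Because of $y$, its digest is uniform and independent of $G$. The player therefore puts load $q^{-DJ}$ on each shared node that it uses. Different players use different shared nodes.

Now fix a layer of test $(j,e)$. Let $\varphi_V^*(g)=gu^j$ be the true function on $V$. For an honest token, $\varphi-\varphi_V^*$ is nonzero and has kernel $\mathrm{span}(g_1,\dots,g_{e-1})$. The node it visits thus determines $z$, $V$, and this hyperplane of $V$.

For uniform $G$, the space $V$ is uniform. Given $V$, the hyperplane is uniform among $(q^e-1)/(q-1)\ge q^D$ possibilities. The load of the node is therefore at most $q^{-DJ}q^{-D}/\nu_e$. ∎

**LEMMA 2.4.** *Any flow that respects the capacities has total value at most $k/(2Z)$ on paths that are not honest.*

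*Proof.* Consider the first wrong choice on such a path.

Suppose it is a wrong letter $\sigma$ at stage $\tau$. The table entry used is then planted, so the path visits a node $(\sigma,h_\tau(\sigma),z)$. These nodes have total capacity $q$ per stage.

Suppose instead that it is a false claim $\alpha$ in test $(j,e)$. In layer $\delta=g_eu^j-\alpha$, the path visits a node with the true letter, the true earlier columns, and $\varphi=\varphi_V^*$. For a given player and layer, only $z$ and $V$ vary among such nodes. Their total capacity is $q^{-D}=Z^{-4}$.

Every path that is not honest thus meets a set of nodes of total capacity at most

$$nq+\frac{k\Lambda}{Z^4}\le\frac k{Z^2}+\frac k{4Z}\le\frac k{2Z}.\qquad∎$$

*Proof of Theorem 1.1.* There are $\kappa\le Z^4q^{S^2+DJ}$ tokens. Take the lift with $p=Z^3\kappa^2$. It has $L=2\Lambda+1$ and $m=U^{\Theta(1)}=Z^{\Theta(d)}$. Neither number depends on the tables.

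Our family consists of the lifts of collision-free instances. A random instance is collision-free with probability at least $1-1/Z$. By Lemma 2.3 and the capacities of the start nodes, its optimal congestion is then $1$ and its optimal benefit is $kp^2$.

Suppose that an algorithm attains ratio $Z$ in $R$ rounds, where $1\le R\le n/c-1$. Choose $c_0$ so that $B\le U^{1/4}$.

*Simulation.* Player $i$ simulates all commodities arising from its tokens. By Lemma 2.2, their accessible subnetworks are determined by $A_i$. The only edges accessible to commodities of different players are copies of shared nodes. Since $4S^2=5DJ=SJ/4$, the number of these edges is

$$nqMq^{DJ}p^2\le Z^{34}q^{4S^2+5DJ}=Z^{34}U^{1/2}.$$

In each round, every player broadcasts the sum of its agents' posts on each such edge. Each sum has at most $2U^{1/4}$ bits. The simulation is therefore an $R$-round protocol with $C\le2Z^{34}U^{3/4}$.

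*Guessing the trail.* For MCF, divide the output flows by $Z$. For both problems, average the flows over the labels. With probability at least $1/2$, the instance is collision-free and the algorithm succeeds. The result is then a feasible flow of value at least $k/Z$. By Lemma 2.4, at least $k/(2Z)$ of it follows honest paths.

In this event each player sends at most one unit, because of its start node. Let player $i$ output $u$ with probability equal to its flow through $(i,u)$ in the final state layer. If these numbers sum to more than $1$, it outputs anything. The average success probability of the players is at least $1/(4Z)$.

On the other hand, Lemma 2.1 bounds this probability by

$$9Z^9\sqrt{2Z^{35}U^{-1/4}}\le13Z^{27}U^{-1/8}<\frac1{4Z}.$$

This contradiction shows that $R>n/c-1=\Omega(Z/d^2)$. ∎

## 3 General Linear Programs

### 3.1 A *nested balancing* framework

Consider a graph with layers $V_1,V_2,\dots$ and arcs $s\to u$ of weight $a_{su}>0$ from each layer to the next. Every node outside the first layer has between $1$ and $N$ predecessors. Every node outside the last layer has a successor. For node values $v$, put

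$$\mathrm{in}(u)=\sum_{s\to u}a_{su}v_s,\qquad\mathrm{out}(s)=\sum_{s\to u}a_{su}v_u.$$

On $V_1$, the quantities $\mathrm{in}(u)$ are given positive constants.

In our application, even layers hold primal values and odd layers hold prices. The inequality $\mathrm{out}\le\mathrm{in}$ then expresses both primal and dual feasibility.

Fix an integer $T\ge2$, and let $\gamma=N^{1/T}$.

> **Balance**$(\ell,w)$, for positive weights $w$ on $V_\ell$:
>
> 1. If $\ell=1$, go to step 5.
> 2. Set $z_s^1\leftarrow\frac1N\sum_{s\to u}w_u$ for each $s\in V_{\ell-1}$.
> 3. For $t=1,\dots,T$:
>    - Obtain values $v^t$ on $V_1,\dots,V_{\ell-1}$ from Balance$(\ell-1,z^t)$.
>    - Set $v_u^t\leftarrow w_u/\mathrm{in}^t(u)$ for each $u\in V_\ell$.
>    - Set $z_s^{t+1}\leftarrow v_s^t\,\mathrm{out}^t(s)$ for each $s\in V_{\ell-1}$.
> 4. On $V_1,\dots,V_{\ell-1}$, let $v$ be the average of $v^1,\dots,v^T$.
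> 5. Set $v_u\leftarrow w_u/\mathrm{in}(u)$ for each $u\in V_\ell$, and return $v$.

*Figure 2: The balancing procedure. A superscript $t$ on in or out means evaluation at $v^t$.*

**LEMMA 3.1.** *Balance$(\ell,w)$ returns positive values such that:*

*(a) $v_u\,\mathrm{in}(u)=w_u$ for all $u\in V_\ell$;*

*(b) $\mathrm{out}(s)\le\gamma\,\mathrm{in}(s)$ for all $s\in V_1\cup\dots\cup V_{\ell-1}$;*

*(c) $\sum_{u\in V_1}v_u\,\mathrm{in}(u)\le\sum_{u\in V_\ell}w_u$.*

*Proof.* We use induction on $\ell$. Positivity, part (a), and the case $\ell=1$ are immediate.

The bound on predecessors gives $\sum z^1\le\sum w$. For $t\ge1$,

$$\sum_sz_s^{t+1}=\sum_{s\to u}a_{su}v_s^tv_u^t=\sum_uw_u.$$

Part (c) now follows by induction and averaging. Part (b) for layers before $V_{\ell-1}$ is linear in the averaged values, so it also follows by induction.

Fix $s\in V_{\ell-1}$. Part (a) for the recursive call gives $z_s^t=v_s^t\,\mathrm{in}^t(s)$. Also, $a_{su}v_s^t\le\mathrm{in}^t(u)$, so $z_s^{T+1}\le\sum_{s\to u}w_u=Nz_s^1$. Hence

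$$\prod_{t=1}^T\frac{\mathrm{out}^t(s)}{\mathrm{in}^t(s)}=\frac{z_s^{T+1}}{z_s^1}\le N. \tag{3.1}$$

Write GM for the geometric mean over $t$. For $u\in V_\ell$, the final $\mathrm{in}(u)$ is the arithmetic mean of the $\mathrm{in}^t(u)$. Therefore $v_u\le\mathrm{GM}(v_u^t)$. By Hölder's inequality and (3.1),

$$\mathrm{out}(s)\le\sum_{s\to u}a_{su}\,\mathrm{GM}(v_u^t)\le\mathrm{GM}(\mathrm{out}^t(s))\le\gamma\,\mathrm{GM}(\mathrm{in}^t(s))\le\gamma\,\mathrm{in}(s).\qquad∎$$

### 3.2 Our distributed algorithm

We first put (1.1) in the form

$$Px\le Qx,\qquad x^-\le x\le x^+.$$

Give each row a private variable with both bounds equal to $1$, and use the constants of the row as its coefficients. Delete the rows whose left side is identically zero. The system has a positive solution $x^*$, so every remaining row has a nonzero right side. Finally, add the row $x_j\le x_j$ for every variable $j$.

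We build a graph with $2r+1$ layers.

- For $\ell=1,\dots,r$, layer $V_{2\ell-1}$ is a copy of the rows, with values $y^\ell$. Layer $V_{2\ell}$ is a copy of the columns, with values $x^\ell$.
- Arcs from row $i$ to column $j$ have weight $P_{ij}$. Arcs from column $j$ to row $i$ have weight $Q_{ij}$. Arcs of weight zero are omitted.
- The last layer is one more copy of the columns, with values $y^{r+1}$. Each of its nodes is joined to its twin in $V_{2r}$ by an arc of weight $1$.
- On $V_1$ we set $\mathrm{in}(i)=(Qx^0)_i$, where $x^0=x^+$.

The assumptions of §3.1 hold, and there are at most $N$ columns.

> - **Initialize:** Set $T=r(2r+4)$ and $\theta=1/(2\gamma^2\Gamma^{1/r})$. Set $w_j\leftarrow1$ for each column $j$.
> - For $T$ **phases** do: call Balance$(2r+1,w)$, then set $w_j\leftarrow w_j\,x_j^-/x_j^r$.
> - Let $\bar x^\ell$ be the average of $x^\ell$ over the phases. Put $\hat x=\sum_{\ell=1}^r\theta^{r-\ell}\bar x^\ell$.
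> - **Output** the vector $x$ obtained by moving each $\hat x_j$ to the nearest point of $[x_j^-,x_j^+]$.

*Figure 3: A distributed algorithm for general linear programs.*

**LEMMA 3.2.** *Let $\bar x^0=x^+$. For $1\le\ell\le r$, we have $P\bar x^\ell\le\gamma Q\bar x^{\ell-1}$ and $\bar x^\ell\le\gamma^\ell x^+$. Moreover, $\bar x^r\ge\gamma^{-(r+1)}x^-$.*

*Proof.* The first inequality is Lemma 3.1(b) at the row nodes, averaged over the phases. Applying it to the added rows $x_j\le x_j$ gives the second.

Fix a phase. At the column nodes, Lemma 3.1(b) says

$$y^{r+1}\le\gamma P^{\mathsf T}y^r,\qquad Q^{\mathsf T}y^{\ell+1}\le\gamma P^{\mathsf T}y^\ell\quad(\ell<r).$$

By Lemma 3.1(a), the new weight of $j$ is $y_j^{r+1}x_j^-$. Using $Px^*\le Qx^*$ repeatedly, the new weights have sum

$$y^{r+1}\!\cdot x^-\le y^{r+1}\!\cdot x^*\le\gamma\,y^r\!\cdot Qx^*\le\dots\le\gamma^r\,y^1\!\cdot Qx^*\le\gamma^r\,y^1\!\cdot Qx^+\le\gamma^r\sum_jw_j.$$

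The last step is Lemma 3.1(c). Every final weight is therefore at most $N\gamma^{rT}=\gamma^{(r+1)T}$.

The final weight of $j$ is the product of $x_j^-/x_j^r$ over the phases. So the geometric mean of $x_j^r$ is at least $\gamma^{-(r+1)}x_j^-$, and the same holds for its arithmetic mean. ∎

**LEMMA 3.3.** *The output has slack $4(N\Gamma)^{1/r}$.*

*Proof.* By the choice of $\theta$ and Lemma 3.2, $\theta^r\bar x^0\le\gamma^{-2r}x^-\le\bar x^r$. Therefore

$$P\hat x\le\frac\gamma\theta\,Q\sum_{\ell=0}^{r-1}\theta^{r-\ell}\bar x^\ell\le\frac\gamma\theta\,Q\hat x.$$

Since $\theta\le1/2$, we also have $\gamma^{-(r+1)}x^-\le\hat x\le2\gamma^rx^+$. The output thus satisfies $x\le\gamma^{r+1}\hat x$ and $\hat x\le2\gamma^rx$. Combining these bounds,

$$Px\le4\gamma^{2r+4}\,\Gamma^{1/r}\,Qx=4(N\Gamma)^{1/r}Qx.$$

The private variables equal $1$ in the output, so this proves the claim for (1.1). ∎

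**LEMMA 3.4.** *The algorithm can be implemented in $r^{O(r)}$ rounds with $r^{O(r)}N$ work. Numbers of $O(r^2\log(NK))$ bits suffice, at the cost of a factor $5/4$ in the slack.*

*Proof.* Agent $j$ maintains all copies of column $j$ and of its added row. Consider an original row. The state of its copies, and of its private variable, depends only on its constants and on sums over its agents. Each such sum takes one round. Every agent in the row can then recompute this state for itself.

A call at level $\ell$ makes $T$ recursive calls and computes $O(T)$ further batches of sums. The total is $O(T^{2r+1})=r^{O(r)}$ rounds, with $O(rN)$ work per round.

For finite precision, let $\eta$ be a sufficiently small constant times $1/r^2$. Add $\eta z_s^1$ to each $z_s^{t+1}$, and compute every stored number with relative error at most $\eta$.

No subtraction occurs, so each use of an update rule in the proof of Lemma 3.1 costs a factor $e^{O(\eta)}$. In particular,

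$$\frac{z_s^{t+1}}{z_s^t}\ge e^{-O(\eta)}\frac{\mathrm{out}^t(s)}{\mathrm{in}^t(s)}.$$

The $T$ such factors in (3.1) are followed by a $T$-th root, so together they cost only $e^{O(\eta)}$. Lemma 3.1 therefore holds up to a factor $e^{O(r\eta)}$, and Lemma 3.2 up to $e^{O(r^2\eta)}$. The factor $2$ in $\theta$ preserves the inequality $\theta^r\bar x^0\le\bar x^r$. The slack grows by a factor $e^{O(r^2\eta)}\le5/4$.

It remains to bound the magnitudes. The weights in Figure 3 stay within $(NK)^{\pm O(r^2)}$, since a phase divides a weight by $O(\Gamma\gamma^r)$ at most and multiplies their sum by $O(\gamma^r)$ at most. Each level of recursion lowers the smallest weight by a factor $O(N/\eta)$ at most, and barely increases the total weight. Parts (c) and (b) of Lemma 3.1 then bound the returned values from above, layer by layer. The rule $v_u=w_u/\mathrm{in}(u)$ bounds them from below, and in turn bounds the intermediate values. All numbers thus lie within $(NK)^{\pm O(r^2)}$. ∎

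Lemmas 3.3 and 3.4 prove Theorem 1.2.

### 3.3 The lower bound

We encode a hidden trail of length $2^d$ so that slack accumulates only $O(d)$ times. Given $N$ and $r$, put $Z=\lfloor N^{1/126}\rfloor$ and $d=\lfloor r/700\rfloor\ge1$. Set

$$n=2^d\le Z,\qquad|\Sigma|=Z,\qquad k=Z^4,\qquad M=Z^{10},\qquad c=40,\qquad\zeta=\frac1{kU}.$$

For large $N$ we have $N\le Z^{127}$. Hence $\beta=N^{1/r}$ satisfies $\beta^{2d+3}\le Z$.

Each player has its own copy of the following variables, all with bounds $[\zeta/U,1]$.

- $X_I(u,u'')$, for each dyadic interval $I\subseteq[0,n]$ with integer endpoints and each pair of states. For an interval of length $1$, only the variables with $u''=u\circ\sigma$ exist, and the others are read as $0$.
- $Y_I(u,u',u'')$, for each longer dyadic interval $I$ and each triple of states.
- $F_\tau(\sigma,\rho)$, for each stage $\tau$, letter $\sigma$ and $\rho\in[M]$.

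Write $I'$ and $I''$ for the left and right halves of $I$. The private rows of player $i$ are

$$1\le\sum_uX_{[0,n]}(0^c,u),\qquad X_I(u,u'')\le\sum_{u'}Y_I(u,u',u'')+\zeta,$$

$$\sum_{u''}Y_I(u,u',u'')\le X_{I'}(u,u')+\zeta,\qquad\sum_uY_I(u,u',u'')\le X_{I''}(u',u'')+\zeta,$$

$$\sum_{u:\,A_{i,\tau}(u,\sigma)=\rho}X_{[\tau-1,\tau]}(u,u\circ\sigma)\le F_\tau(\sigma,\rho)+\zeta.$$

The only shared rows are $\sum_iF_\tau^i(\sigma,\rho)\le2$, where the superscript denotes the player. The size is $O(Z^{125})\le N$, and $\Gamma=K=Z^{84}\le N$.

A collision-free instance is feasible. To see this, set to $1$ the variables that describe each player's trail and the resources it uses. Set all others to $\zeta/U$. Each left side has at most $U$ terms, so the small values contribute at most $\zeta$ to it.

**LEMMA 3.5.** *In any vector of slack $\beta$, for at least half of the players $i$, the quantity $X_{[0,n]}(0^c,u)$ is uniquely maximized at $u=u_{i,n}$.*

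*Proof.* Fix a player with trail $(u_\tau)$. For $I=[\tau,\tau'']$, define the mass that leaves the trail during $I$ by

$$E_I=\sum_{u''\ne u_{\tau''}}X_I(u_\tau,u'').$$

Bound each term by its $Y$ variables, and split these according to whether the middle state is on the trail. If it is not, use the rows for $I'$. If it is, use the rows for $I''$. This gives

$$E_I\le\beta^2\,(E_{I'}+E_{I''}+3U\zeta).$$

On an interval of length $1$, leaving the trail uses a planted entry. Summing over the players and using the shared rows,

$$\sum_iE^i_{[\tau-1,\tau]}\le\beta\sum_\sigma\sum_i\big(F^i_\tau(\sigma,h_\tau(\sigma))+\zeta\big)\le3\beta^2Z.$$

The recursion has depth $d$, and $kU\zeta=1$. Therefore

$$\sum_iE^i_{[0,n]}\le\beta^{2d}\,(3\beta^2nZ+3n)\le6\beta^{2d+2}Z^2.$$

So at most $12\beta^{2d+3}Z^2\le12Z^3\le k/2$ players have $E^i_{[0,n]}\ge1/(2\beta)$.

For every other player, the first private row gives $\sum_uX_{[0,n]}(0^c,u)\ge1/\beta$. The term at the true final state then exceeds the sum of all the other terms. ∎

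*Proof of Theorem 1.3.* Suppose that an algorithm attains slack $\beta$ in $R$ rounds, where $1\le R\le n/40-1$. Choose $c_0$ so that $B<Z$.

Each player simulates its own variables and private rows. It has one variable in each shared row, and it broadcasts whatever that variable sends to the row. The shared rows do not depend on the tables, so every player can simulate them. There are at most $Z^{12}$ shared rows, so $C\le Z^{13}$.

With probability at least $1/2$, the instance is collision-free and the algorithm succeeds. By Lemma 3.5, the players then guess their final states with average success probability at least $1/4$. Lemma 2.1 bounds this probability by

$$9Z^9\sqrt{Z^{14}/Z^{40}}=9Z^{-4},$$

a contradiction. Hence $R>2^d/40-1$, which is $2^{\Omega(r)}$ for $r\ge r_0$. ∎

## 4 Conclusions and Open Questions

For agents who see only the edges they can use and post numbers of bounded length, the convergence time of [AKR07] is optimal on directed networks up to polylogarithmic factors. Our nearly tight instances have quasi-polynomial size. It remains open whether $L/\mathrm{polylog}\,L$ rounds are needed on networks of size polynomial in $L$.

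For general linear programs, our bounds leave a factor $\log r$ in the exponent. We do not know whether $2^{O(r)}$ rounds suffice. It would also be useful to identify relaxations whose rounding procedures tolerate multiplicative slack, since Theorem 1.2 would solve those relaxations in few rounds.

## References

[AKR07] B. Awerbuch, R. Khandekar, and S. Rao. Distributed algorithms for multicommodity flow problems via approximate steepest descent framework. In *Proc. SODA*, 2007.

[ANRW15] N. Alon, N. Nisan, R. Raz, and O. Weinstein. Welfare maximization with limited interaction. In *Proc. FOCS*, 2015.

[AO15] Z. Allen-Zhu and L. Orecchia. Using optimization to break the epsilon barrier: A faster and simpler width-independent algorithm for solving positive linear programs in parallel. In *Proc. SODA*, 2015.

[BBR97] Y. Bartal, J. W. Byers, and D. Raz. Global optimization using local information with applications to flow control. In *Proc. FOCS*, 1997.

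[BDX11] B. Birnbaum, N. R. Devanur, and L. Xiao. Distributed algorithms via gradient descent for Fisher markets. In *Proc. EC*, 2011.

[BGW26] A. Bernstein, A. Gupta, and Z. Wang. Distributed load balancing on unrelated machines. arXiv:2607.10075, 2026.

[BO17] M. Braverman and R. Oshman. A rounds vs. communication tradeoff for multi-party set disjointness. In *Proc. FOCS*, 2017.

[CGKT07] J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar. Hardness of routing with congestion in directed graphs. In *Proc. STOC*, 2007.

[CGS25] L. Chen, A. Graur, and A. Sidford. Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373, 2025.

[CKL+90] I. Csiszár, J. Körner, L. Lovász, K. Marton, and G. Simonyi. Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica*, 10, 1990.

[Cov84] T. M. Cover. An algorithm for maximizing expected log investment return. *IEEE Trans. Inform. Theory*, 30, 1984.

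[DNO14] S. Dobzinski, N. Nisan, and S. Oren. Economic efficiency requires interaction. In *Proc. STOC*, 2014.

[Hes03] W. Hesse. Directed graphs requiring large numbers of shortcuts. In *Proc. SODA*, 2003.

[HJL+25] B. Haeupler, Y. Jiang, Y. Long, T. Saranurak, and S. Wang. Parallel $(1+\epsilon)$-approximate multi-commodity mincost flow in almost optimal depth and work. arXiv:2510.20456, 2025.

[KMW06] F. Kuhn, T. Moscibroda, and R. Wattenhofer. The price of being near-sighted. In *Proc. SODA*, 2006.

[LN93] M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. In *Proc. STOC*, 1993.

[MRWZ16] M. W. Mahoney, S. Rao, D. Wang, and P. Zhang. Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\epsilon^{-3})$ time. In *Proc. ICALP*, 2016.

[NW93] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 22, 1993.

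[PY93] C. H. Papadimitriou and M. Yannakakis. Linear programming without the matrix. In *Proc. STOC*, 1993.

[Sav70] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. System Sci.*, 4, 1970.

[Ser91] M. Serna. Approximating linear programming is log-space complete for P. *Inform. Process. Lett.*, 37, 1991.

[vN45] J. von Neumann. A model of general economic equilibrium. *Review of Economic Studies*, 13, 1945.

[WZ07] F. Wu and L. Zhang. Proportional response dynamics leads to market equilibrium. In *Proc. STOC*, 2007.

[You01] N. E. Young. Sequential and parallel algorithms for mixed packing and covering. In *Proc. FOCS*, 2001.

[You14] N. E. Young. Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs. arXiv:1407.3015, 2014.
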